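# On the least possible bias of a graph traversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete Breadth First Search (BFS) oversamples high-degree nodes, and in the random graph $RG(p_k)$ the common traversal techniques are known to share one bias. These techniques ignore something that a real crawler knows: how often each unvisited node has appeared in the neighbor lists downloaded so far.

In this paper, we determine every degree distribution that an adaptive traversal can sample in $RG(p_k)$. Over an explicit range of sample sizes, the rule "visit the least listed node" attains the smallest possible average degree. For Poisson and negative binomial degrees with a sufficiently large mean $\langle k\rangle$, it finds the true average after covering a fraction $2/\langle k\rangle$ of the nodes, and no traversal does so earlier. Getting the whole distribution right is much harder. When all degrees from $d$ upward occur, it is impossible for $d=1$ and possible for $d\ge2$, and the coverage needed tends to one half as $d$ grows.

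## I. Introduction

Large networks are often measured by a traversal, which starts at a seed, repeatedly visits a neighbor of a visited node, and stops after covering a fraction $f$ of the nodes. Kurant, Markopoulou and Thiran [1] computed the degree bias of BFS in $RG(p_k)$. They also showed that it does not depend on how the queue of unexplored edges is scheduled. This suggests that the bias is a fixed price of crawling without replacement.

However, in their stub-level algorithm a node joins the sample as soon as an edge leads to it. A crawler of a social network has more freedom. It downloads lists of identifiers and then decides which to visit. It cannot see the degree of an unvisited node, but it can count the lists that mention it. We therefore ask: *which biases can a traversal have, and can it have none?*

We answer the first question by an exact characterization (Theorem 1), and use it to answer the second. Table I summarizes the consequences. There $\mu=\langle k\rangle$ and $\nu=\langle k^2\rangle/\langle k\rangle-1$.

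| Quantity | BFS | Best possible traversal |
|---|---|---|
| Initial rate of decay of the average-degree bias | $c$ | $\nu c$ |
| Inclusion probability of very high degrees | $1$ | $1/\nu$ |
| Coverage giving the true average degree (Poisson, negative binomial) | no $f<1$ | $2/\mu$ |
| Coverage giving the true distribution (degrees $d,d+1,\dots$, with $d$ large) | no $f<1$ | $\frac12+O(\frac{\log d}{d})$, never below $\frac12$ |

*Table I. Overview of results. The hypotheses are given in Sections VI–VIII.*

*Scope.* We study static graphs from $RG(p_k)$ as the number of nodes grows. The sample consists of all visited nodes, with none discarded or reweighted.

Section II reviews related work. Sections III and IV define the traversals and the graph model. Section V proves the characterization. Section VI minimizes the bias, and Section VII determines when it can be removed. Section VIII gives examples, and Section IX concludes.

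## II. Related Work

*Analyzing BFS.* The BFS bias and its correction by reweighting are derived in [1], [2]. Gile [3] independently developed a correction from the same sampling scheme, degree-weighted sampling without replacement. Like [1], we use the random stub indices of Kim [4] and Achlioptas et al. [5]. These papers analyze particular procedures. We know of no earlier lower bound on the bias that covers all adaptive traversals.

*Adaptive crawling.* The number of links from a candidate node to the sample has been used before. Maiya and Berger-Wolf [6] evaluate empirically the rule that picks the candidate with the *most* links. Avrachenkov et al. [7] use this number to predict a node's remaining degree, in order to cover a network quickly. Both aim to exploit the bias.

*Induced subgraphs.* Greedy algorithms for long induced paths avoid nodes that have two links to the path. See Frieze and Jackson [8], and the exact analysis by Enriquez et al. [9]. Our optimal sample is almost an induced tree, so it is a relative of these constructions. They do not address bias or optimality.

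*Rejection and extrapolation.* Random walks can produce nearly uniform nodes by discarding most of what they visit [10], which we do not allow. The alternating sequence in Section VII, and its blow-up below one half, are familiar from the estimation of unseen species [11], [12].

## III. Graph Exploration Techniques

Visiting a node $v$ returns the list of its edges, in the order of its stubs, each with the label of its other end. Labels are assigned at random and carry no information. An edge is *seen* once one of its ends has been visited. The *count* of an unvisited node is its number of edges to visited nodes. The *frontier* consists of the unvisited nodes with positive count.

A *traversal* visits a seed and then frontier nodes, one at a time, until it decides to stop. It may use all earlier answers, random coins, and full knowledge of the degree distribution and the graph size. We write $S_i$ for the first $i$ visited nodes. Two examples are:

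1) *Breadth First Search (BFS).* Visit the frontier node that was listed first.

2) *Least Listed First (LLF).* Visit a frontier node of smallest count, breaking ties arbitrarily. This needs no knowledge of the graph.

The *profile* of a sample gives, for each degree $k$, the fraction $\pi_k$ of nodes of degree $k$ that it contains. Its coverage is $f=\sum_kp_k\pi_k$. The observed distribution is $q_k=p_k\pi_k/f$, with mean $\langle k^*\rangle$. The sample is *unbiased* if $\pi_k=f$ whenever $p_k>0$. All these terms refer to limits as the graph grows.

## IV. Graph Model $RG(p_k)$

There are $n$ nodes with degree distribution $p^{(n)}$. Node $v$ has $k_v$ stubs, and the $2|E|$ stubs are matched uniformly at random. We assume that $p^{(n)}\to p$ and that the means converge to $\mu=\sum_kkp_k<\infty$. Thus the degrees are uniformly integrable, and the largest is $o(n)$.

| Symbol | Meaning |
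|---|---|
| $g(x)=\sum_kp_kx^k$ | degree generating function |
| $(k)_j=k(k-1)\cdots(k-j+1)$ | falling factorial |
| $g_j(t)=g^{(j)}(1-t)=\sum_kp_k(k)_j(1-t)^{k-j}$ | its derivatives at $1-t$ |
| $r_k=kp_k/\mu$ | degree distribution seen from a stub |
| $\nu=g_2(0)/\mu$ | mean of $k-1$ under $r$ |
| $b_{k,j}(t)=\binom kjt^j(1-t)^{k-j}$ | binomial probabilities |
| $(B_t\varphi)_k=\sum_jb_{k,j}(t)\varphi_j$ | thinning operator, with $B_sB_t=B_{st}$ |

*Table II. Notation.*

We assume $1<\nu\le\infty$. Then, with high probability (w.h.p.), there is a giant component containing a positive fraction of the nodes [13]. The seed is a uniform node, conditioned to lie in this component. The conditioning event has probability bounded away from zero, so it preserves statements that hold w.h.p.

## V. Analyzing the Node Degree Bias

### A. The clock

Give every stub an independent uniform index in $[0,1]$. When a node is visited, take its unmatched stubs in order, and pair each with the other unmatched stub of smallest index. The *clock* $\tau$ is the last index so chosen, and $\tau_i$ is its value after $i$ visits.

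Let $N_v(t)$ be the number of indices of $v$ that are at most $t$. Between visits, all stubs of visited nodes are matched. A stub of an unvisited node is matched exactly when its index is at most $\tau$. So the count of an unvisited node is $N_v(\tau)$.

After $m$ pairings, the $2|E|-2m-1$ candidates for the next partner have independent uniform indices in $(\tau,1]$. The partner is therefore uniform, and the construction yields $RG(p_k)$. Independently of the partner, $-\ln(1-\tau)$ grows by an exponential variable of mean $1/(2|E|-2m-1)$. This has two consequences.

First, a traversal can simulate the clock with its own coins, so we may let it read the clock. Second, Kolmogorov's inequality for $m\le(1-\varepsilon)|E|$, and monotonicity for larger $m$, give

$$(1-\tau)^2=1-m/|E|+o(1)\tag{1}$$

in probability, uniformly in $m$.

### B. All possible biases (Main Result)

A *plan* with horizon $T\in(0,1]$ is a family of sequences $\varphi(t)=(\varphi_j(t))_{j\ge0}$, for $0<t\le T$, with entries in $[0,1]$ and $\varphi_0(t)=0$. Writing $\pi(t)=B_t\varphi(t)$, we require

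$$\varphi(t)\ge B_{s/t}\,\varphi(s)\qquad(0<s<t\le T),\tag{P1}$$

$$\sigma(t):=\sum_{k\ge1}r_k\,\pi_{k-1}(t)\ \ge\ t\qquad(0<t<T).\tag{P2}$$

Think of $\varphi_j(t)$ as the probability that a node with $N_v(t)=j$ has been selected by time $t$. Then (P1) says that selections are irreversible. (P2) says that the selected nodes supply enough stubs to keep the clock running.

By (P1), $\pi(t)$ is nondecreasing, so (P2) also holds at $T$. The *profile* of the plan is $\pi(T)$, restricted to the support of $p$. The plan is *tight* if $\sigma(t)=t$ for all $t\le T$ with $t<1$.

For example, $\varphi_j\equiv1$ for $j\ge1$ gives $\pi_k=1-(1-T)^k$, the BFS formula of [1].

**Theorem 1.**

*(a) For every traversal there are events $\mathcal E_n$, with probability tending to one, that have the following property. For infinitely many $n$, choose an outcome in $\mathcal E_n$ and a step $i_n$, so that $\tau_{i_n}\to T>0$ and the profile of $S_{i_n}$ converges. Then the limit is the profile of a tight plan with horizon $T$. If $T<1$, the fraction of nodes that are unvisited and have count one has $Tg_1(T)(1-\varphi_1(T))$ as a limit point.*

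*(b) For every plan, some traversal has a profile that converges in probability to the profile of the plan.*

Positive coverage forces $T>0$, by (1). So, by passing to subsequences, a bound for all plans becomes a bound that holds w.h.p. for every traversal.

### C. Every traversal follows a plan

*1) Breaking the dependencies.* Let $\Phi^i_j$ be the fraction of nodes with $N_v(\tau_i)=j$ that belong to $S_i$, or $1$ if there are no such nodes. We claim that for fixed $k,j$, in probability and uniformly in $i$ and $t\ge\tau_i$ with $t>0$,

$$\tfrac1n\,\#\{v\in S_i:\ k_v=k,\ N_v(t)=j\}=p_k\,b_{k,j}(t)\,(B_{\tau_i/t}\Phi^i)_j+o(1).\tag{2}$$

Suppose first that the degrees are drawn independently from $p^{(n)}$. Extend the traversal arbitrarily to histories that were impossible before, and stop if a stub has no available partner.

Fix $i$. Condition on the traversal's coins, on the degrees and indices of the visited nodes, and on the index values at most $\tau_i$ of the other nodes. These data determine the first $i$ steps and impose no further restriction on the unvisited nodes. Those nodes are therefore conditionally independent. One with count $l$ has degree $k$ and $N_v(t)=j$ with probability

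$$\frac{p^{(n)}_k\,b_{k,j}(t)\,b_{j,l}(\tau_i/t)}{P^{(n)}_l(\tau_i)},\qquad P^{(n)}_l(t)=\sum_kp^{(n)}_kb_{k,l}(t).$$

As a function of $t$, the number of such nodes is a difference of two empirical distribution functions, up to scaling. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], it stays within $\varepsilon n$ of its conditional mean for all $t$, except with probability $e^{-\Omega(n)}$.

The same inequality, applied to all nodes, gives two more estimates. There are $n\,p^{(n)}_kb_{k,j}(t)\pm\varepsilon n$ nodes with degree $k$ and $N_v(t)=j$. There are $nP^{(n)}_l(\tau_i)(1-\Phi^i_l)\pm\varepsilon n$ unvisited nodes of count $l$. Sum the unvisited nodes over $l\le j$, subtract them from the total, and take a union bound over $i\le n$. This gives (2) with any fixed error, except with probability $e^{-\Omega(n)}$.

Only $O(\sqrt n)$ distinct degrees occur in $p^{(n)}$. By the method of types, the independent degrees have empirical distribution exactly $p^{(n)}$ with probability at least $(n+1)^{-O(\sqrt n)}$. Conditioning on this event gives our model and proves (2).

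*2) Proof of Theorem 1(a).* Choose $\mathcal E_n$ so that on it the errors in (1), in (2), and in the estimates for all nodes tend to zero for every fixed $k,j$.

For $t<T$, let $i(t)$ be the first step with $\tau_i\ge t$, and let $i(T)=i_n$. One visit reveals $o(n)$ edges, so $\tau_{i(t)}\to t$ by (1). Define $\varphi_j(t)=\lim\Phi_j^{i(t)}$ along one nonprincipal ultrafilter, so that all these limits exist simultaneously. Put $P_j(t)=\sum_kp_kb_{k,j}(t)$.

For $s<t$, apply (2) to $S_{i(s)}\subseteq S_{i(t)}$ at time $\tau_{i(t)}$. This gives coordinate $j$ of (P1) whenever $P_j(t)>0$. Only the seed can be visited with count zero, so $\varphi_0(t)=0$ if $P_0(t)>0$.

When $P_j(t)=0$, reset $\varphi_j(t)$ to $1$ for $j\ge1$ and to $0$ for $j=0$. These coordinates enter none of the inequalities already proved, nor the profile, nor $\sigma(t)$ for $t<1$. Now (P1) holds in full.

Summing (2) over $j$ identifies the profile as $\pi(T)$. The assertion about count one follows from $P_1(T)=Tg_1(T)$.

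Finally, there are $\sum_{v\notin S_i}(k_v-N_v(\tau_i))$ unmatched stubs. We have $(k-j)b_{k,j}(t)=k(1-t)b_{k-1,j}(t)$. By uniform integrability, the number of unmatched stubs at step $i(t)$, divided by $n$, therefore tends to

$$\sum_{k,j}(k-j)\,p_k\,b_{k,j}(t)\,(1-\varphi_j(t))=\mu(1-t)(1-\sigma(t)).$$

By (1), this limit is $\mu(1-t)^2$. Hence $\sigma(t)=t$ for $t<1$. ∎

### D. Every plan can be followed

*Proof of Theorem 1(b).* Let

$$h(t)=\sum_kr_k\bigl(1-(1-t)^{k-1}\bigr).$$

This function is strictly concave, because $\nu>1$ forces some degree $k\ge3$ to occur. Also $h(0)=0$ and $h(T)\ge\sigma(T)\ge T$. So $h(t)>t$ on $(0,T)$.

Fix a small $\delta>0$, and let $\eta=\delta\min_{[\delta,T-\delta]}(h(t)-t)>0$. Take a grid $\delta=t_1<\dots<t_m=T-\delta$ of mesh at most $\eta/2$, and put $t_{m+1}=T$. We mark the seed, and mark other nodes by two rules that use independent coins.

- **Rule A.** At time $t_i$, a node not yet marked by this rule and having $N_v(t_i)=j$ is marked with probability $(\varphi_j(t_i)-\psi_j)/(1-\psi_j)$. Here $\psi=B_{t_{i-1}/t_i}\varphi(t_{i-1})$, with $\psi=0$ for $i=1$, and $0/0=0$.
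- **Rule B.** A node is marked at its first index if this index is at most $\delta$, or if the node's private coin, with success probability $\delta$, succeeds.

By (P1), the probability in Rule A lies in $[0,1]$. Given $N_v(t_i)=j$, the $j$ indices are uniform in $[0,t_i]$, whatever the degree. By induction, Rule A has then marked $v$ by time $t_i$ with probability $\varphi_j(t_i)$.

The traversal visits marked nodes, in any order, until the clock reaches $T-\delta$. It knows the marks of the unvisited nodes, and those that are marked lie on the frontier. We show that w.h.p. it does not run out of them.

Before time $\delta$, the whole frontier is marked. Running out would mean exhausting the giant component, which contradicts (1) for small $\delta$.

For $t\in[\delta,T-\delta]$, let $\tilde\pi_k(t)$ be the probability that a node of degree $k$ is marked by time $t$. Then

$$\tilde\sigma(t):=\sum_kr_k\tilde\pi_{k-1}(t)\ge(1-\delta)(t-\eta/2)+\delta h(t)\ge t+\eta/2 .$$

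If the traversal runs out at time $t$, every unmatched stub has index above $t$ and belongs to an unmarked node. Marks are independent across nodes, so there are at most $n\mu(1-t)(1-\tilde\sigma(t))+o(n)$ such stubs. This law of large numbers is uniform in $t$, because the count is monotone in $t$. It contradicts (1).

Once the clock reaches $T-\delta$, the traversal ignores all later indices. It performs the last round of Rule A with $N_v(T-\delta)$ in place of $N_v(T)$, visits all remaining marked nodes, and stops.

Compare its sample with the set that Rule A alone would mark by time $T$. They differ only in the seed, in nodes with a successful private coin, and in nodes with an index in $[0,\delta]\cup(T-\delta,T]$. There are at most $(2\mu+1)\delta n+o(n)$ of these. The set marked by Rule A has limiting profile $B_T\varphi(T)$. Letting $\delta\to0$ slowly with $n$ completes the proof. ∎

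### E. A convenient form

Put $V_j(t)=t^j\varphi_j(t)/j!$. Then (P1) reads

$$V_j(t)\ge\sum_{l\le j}V_l(s)\frac{(t-s)^{j-l}}{(j-l)!}.$$

On any interval, this is equivalent to

$$a_j:=dV_j-V_{j-1}\,dt\ \ge\ 0\qquad(j\ge1).\tag{3}$$

Indeed, (P1) makes each $V_j$ nondecreasing. Keeping the terms $l=j,j-1$ and summing over fine partitions gives (3). Conversely, integrate (3) repeatedly.

Replacing $\varphi(t)$ by its right limit for $t<T$ preserves (P1), (P2), tightness and the profile. So we may treat each $a_j$ as a measure on $(0,T]$. Differentiating $\pi_k(t)=\sum_j(k)_j(1-t)^{k-j}V_j(t)$ gives

$$\pi_k(t)=\sum_{j\ge1}\int_{(0,t]}(k)_j(1-s)^{k-j}\,a_j(ds).\tag{4}$$

Let $M=\sum_jg_{j+1}a_j$, and let $D=\sum_kkp_k\pi_k(T)=f\langle k^*\rangle$. By (4),

$$M((0,t])=\mu\sigma(t),\qquad f=\sum_j\int g_j\,da_j,\qquad D-f=\sum_j\int x_j\,da_j,\tag{5}$$

where $x_j(s)=(j-1)g_j(s)+(1-s)g_{j+1}(s)$. Integrating over level sets, (P2) implies

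$$\int w\,dM\ge\mu\int_0^Tw(s)\,ds\quad\text{for every nonincreasing }w\ge0.\tag{6}$$

## VI. Minimizing the Node Degree Bias

### A. The average degree

Let $\beta(s)=(1-s)g_2(s)/g_1(s)$. This is the mean of $k-1$ under the weights $kp_k(1-s)^{k-1}$, so it is nonincreasing. Define

$$F(t)=\mu\int_0^t\frac{g_1(s)}{g_2(s)}\,ds=\mu\int_0^t\frac{1-s}{\beta(s)}\,ds .$$

The function $\mu/g_2$ increases strictly from $1/\nu<1$. By Jensen's inequality, its integral over $[0,1]$ exceeds $\mu/(\mu-p_1)\ge1$. So there is a unique $t_*\in(0,1)$ with $\int_0^{t_*}\mu/g_2=t_*$. Put $f_*=F(t_*)$.

**Theorem 2.** *Let $0<f<f_*$ and $t=F^{-1}(f)$. Every traversal with coverage $f$ satisfies, w.h.p.,*

$$\langle k^*\rangle\ge K(f)-o(1),\qquad K(f):=1+\frac{\mu\,(t-t^2/2)}{f}.$$

*LLF attains this bound, and its profile converges in probability to*

$$\pi_k=\int_0^t\frac{\mu\,k(1-s)^{k-1}}{g_2(s)}\,ds.\tag{7}$$

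*Proof. 1) Lower bound.* Take any plan with coverage $f$. If $T\ge t$, then $x_j\ge(1-s)g_{j+1}$, together with (5) and (6), gives $D-f\ge\mu(T-T^2/2)\ge\mu(t-t^2/2)$.

Now let $T<t$. The ratio $x_j/g_j$ is the mean of $k-1$ under the weights $p_k(k)_j(1-s)^{k-j}$. Up to a constant, these are the weights for $j=1$ multiplied by $(k-1)_{j-1}$, which is nondecreasing in $k$. Hence $x_j\ge\beta g_j$.

For $s\le T$, put $\theta(s)=\beta(T)/\beta(s)\in[0,1]$. Mixing our two bounds on $x_j$ with weights $\theta$ and $1-\theta$ gives

$$x_j(s)\ge\beta(T)\,g_j(s)+(1-\theta(s))(1-s)\,g_{j+1}(s).$$

The function $(1-\theta(s))(1-s)$ is nonnegative and nonincreasing. So (5) and (6) yield

$$D-f\ge\mu(T-T^2/2)+\beta(T)\bigl(F(t)-F(T)\bigr).$$

Since $\beta$ is nonincreasing, the last term is at least $\mu\int_T^t(1-s)\,ds$. Again $D-f\ge\mu(t-t^2/2)$.

*2) Nodes of count one do not run out.* Consider a tight plan with $T<t_*$. It has $g_2a_1\le M=\mu\,ds$, and hence

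$$T\varphi_1(T)=a_1((0,T])\le\int_0^T\mu/g_2<T .$$

Fix $\delta>0$ and $t'\in(t,t_*)$. W.h.p., a frontier node of count one exists at every step with $\tau\in[\delta,t']$. Otherwise, a sequence of offending steps would contradict the last assertion of Theorem 1(a). Before time $\delta$, for small $\delta$, the giant component keeps the frontier nonempty.

*3) The profile of LLF.* Stop LLF at $\lfloor fn\rfloor$ nodes or when the clock passes $t'$, whichever comes first. Take a limiting tight plan, with horizon $T\le t'$ and coverage $f'\le f$.

Apart from loops, the number of edges inside the sample is the sum of the counts that nodes had when visited. Visits before time $\delta$ contribute $O(\delta n)$, and each later visit contributes one. The expected number of loops is at most of the order of the largest degree, which is $o(n)$. As $\delta$ is arbitrary, there are $f'n+o(n)$ edges inside the sample.

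The degree sum of the sample is this number plus the number of seen edges. By (1), $D=f'+\mu(T-T^2/2)$. On the other hand, (5) and tightness give

$$D-f'=\sum_j(j-1)\int g_j\,da_j+\mu(T-T^2/2).$$

So $g_ja_j=0$, and therefore $g_{j+1}a_j=0$, for all $j\ge2$. It follows that $a_1=\mu\,ds/g_2$ and $f'=F(T)$. As $f'\le f<F(t')$, the time limit was not reached. Thus $f'=f$ and $T=t$, and (4) gives (7). ∎

Note that $K(f)-1$ is the average of $\beta$ over $[0,t]$ with respect to $dF$. If at least two positive degrees occur, $K$ is therefore strictly decreasing. In that case a solution $f_0<f_*$ of $K(f_0)=\mu$ is exactly the smallest coverage at which any traversal observes the true average degree.

### B. The highest degrees

**Theorem 3.** *Suppose that $\nu<\infty$ and the degrees are unbounded. Every limiting profile with positive coverage has $\liminf_{k\to\infty}\pi_k\ge1/\nu$. For LLF with $0<f<f_*$, we have $\pi_k\to1/\nu$.*

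*Proof.* Let $A(t)=t\varphi_1(t)=a_1((0,t])$. We have

$$\pi_{k-1}(t)\le(k-1)A(t)+\mathbb P(\mathrm{Bin}(k-1,t)\ge2).$$

The last term is $o(t)$ and at most $(k-1)t$. By dominated convergence, (P2) gives $t\le\nu A(t)+o(t)$.

So for each $\varepsilon>0$ there is $u>0$ with $A(t)\ge(1-\varepsilon)t/\nu$ on $(0,u]$. By (4) and the argument for (6),

$$\pi_k\ge\int_{(0,u]}k(1-s)^{k-1}\,dA(s)\ge\frac{1-\varepsilon}{\nu}\bigl(1-(1-u)^k\bigr).$$

This proves the bound. In (7), the density $k(1-s)^{k-1}$ concentrates at $0$, where $\mu/g_2=1/\nu$. ∎

## VII. Removing the Node Degree Bias

We now ask for $\pi_k=f$ at every degree, with $0<f<1$.

**Theorem 4.** *Let $p$ have support $\{d,d+1,\dots\}$, with $d\ge1$.*

*(a) If $d=1$, no traversal is unbiased at any coverage $f<1$.*

*(b) An unbiased traversal must see at least three quarters of the edges, so $f\ge3/8$. If $d$ exceeds an absolute constant, then $f\ge1/2$.*

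*(c) If $d\ge2$, an unbiased traversal exists for all $f$ close enough to one. It exists for all $f\ge8/9$ if $d\ge3$, and for all $f\ge\frac12+\frac{2\ln d}{d-1}$.*

### A. Impossibility

*Proof of (a).* A plan with an unbiased profile would satisfy

$$T\le\sigma(T)=(1-r_1)f<f=\pi_1=T\varphi_1(T)\le T .\qquad∎$$

*Proof of (b).* Take the plan given by Theorem 1(a). Write $\pi=\pi(T)$, $\varphi=\varphi(T)$ and $\kappa=2T-1$. Since $\pi_k=f$ for $k\ge d$, the series

$$\Pi(x)=\sum_{k\ge0}(\pi_k-f)(-x)^k$$

is a polynomial of degree at most $d-1$, with $\Pi(0)=-f$. Substituting $\pi=B_T\varphi$ gives, near $x=0$,

$$\Pi(x)=\sum_{j\ge0}(\varphi_j-f)\,\frac{(-Tx)^j}{(1+(1-T)x)^{j+1}} .$$

The right side is analytic for $x\ge0$ with $\kappa x<1$, so the identity holds throughout that range. As $|\varphi_j-f|\le1$, we get there

$$|\Pi(x)|\le\frac1{1-\kappa x}.\tag{8}$$

If $\kappa<0$, then $\Pi(x)\to0$ as $x\to\infty$, which is impossible for a nonzero polynomial. So $T\ge1/2$, and by (1) at least $3/4$ of the edges are seen. Each seen edge has a stub in the sample, and the sample holds a fraction $f$ of the stubs. Hence $f\ge3/8$.

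Now let $d$ be large, and suppose that $f<1/2$. For $t\le T$ and $k\ge d$ we have $\pi_k(t)\le f$. Therefore

$$t\le\sigma(t)\le\max\{f,\pi_{d-1}(t)\}\le f+\max_jb_{d-1,j}(t).\tag{9}$$

The last step bounds $|\pi_{d-1}(t)-\pi_d(t)|$ by the total variation distance between $\mathrm{Bin}(d-1,t)$ and $\mathrm{Bin}(d,t)$. By unimodality, that distance is $t\max_jb_{d-1,j}(t)$.

For large $d$, (9) fails at $t=17/32$. So $T<17/32$ and $0\le\kappa<1/16$. By (8), $|\Pi|\le2$ on $[0,1/(2\kappa)]$, which means $[0,\infty)$ if $\kappa=0$.

Chebyshev's theorem says that a monic polynomial of degree $m\ge1$ reaches absolute value $2(L/4)^m$ on every interval of length $L$. Hence, for $d\ge6$,

$$|\pi_{d-1}-f|\le(8\kappa)^{d-1}\le\kappa/2 .$$

The first two inequalities of (9) at $t=T$ now give $T\le f+T-\frac12$, a contradiction. ∎

### B. An unbiased plan

*Proof of (c).* Put $T=f$ and choose $u\in(\frac12,T)$. Let $\rho(t)=(1-t)/t$ and $\gamma=1-\rho(u)^2=(2u-1)/u^2$.

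*1) After time $u$.* For $u\le t\le T$, define

$$\varphi_j(t)=t\bigl(1-(-\rho(t))^j\bigr)+\gamma\,(T-t)\,\mathbf 1_{j\ge2}.\tag{10}$$

Then $\varphi_0=0$, $\varphi_1=1$, and all entries are nonnegative. For even $j$, we have $\varphi_j\le t+\gamma(T-t)\le1$. For odd $j\ge3$, we have $1-\varphi_j\ge(1-t)(1-\rho(t)^2)-\gamma(T-t)\ge0$.

The first term of (10) contributes $t\,(t^j-(t-1)^j)/j!$ to $V_j$. Differentiation gives $V_1'=1$ and, for $j\ge2$,

$$V_j'-V_{j-1}\ge\frac{t^j}{j!}\bigl(1-(-\rho(t))^j-\gamma\bigr)\ge0 .$$

So (P1) holds on $[u,T]$, by (3).

For $k\ge1$, the binomial theorem gives $\sum_jb_{k,j}(t)(-\rho(t))^j=0$. Hence $\pi_k(t)\ge t$ for every $k\ge1$, with equality at $t=T$. As all degrees are at least two, (P2) holds on $[u,T]$. The profile is identically $f$.

*2) Before time $u$.* For $t<u$, take $\varphi(t)=\psi$, a fixed nondecreasing sequence with $\psi_0=0$ and $\psi\le\varphi(u)$. Then $B_\theta\psi\le\psi$ for $\theta\in[0,1]$, so (P1) holds on all of $(0,T]$. It remains to check (P2) before $u$. We use two choices of $\psi$.

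First take $\psi_j=\gamma T$ for all $j\ge1$. This value equals $\varphi_2(u)=\min_{j\ge1}\varphi_j(u)$. Then $\sigma(t)=\gamma Th(t)$, and by concavity it suffices that $\gamma Th(u)\ge u$.

- If $d\ge3$, take $u=4/5$. Then $\gamma=15/16$ and $h(u)\ge24/25$, so every $T\ge8/9$ works.
- If $d=2$, take $u=1-\varepsilon$. Then $\gamma h(u)/u=1+(1-r_2)\varepsilon+O(\varepsilon^2)$, which exceeds one for small $\varepsilon$. So every $T$ close enough to one works.

For the last assertion, write $T=\frac12+2\varepsilon$ with $\varepsilon\ge\ln d/(d-1)$, and take $u=\frac12+\varepsilon$. With $\rho=\rho(u)$, let $\psi_j=u(1-\rho^j)+\gamma\varepsilon$ for $j\ge1$. Then

$$(B_t\psi)_m=u\bigl[1-(1-t(1-\rho))^m\bigr]+\gamma\varepsilon\bigl[1-(1-t)^m\bigr].$$

This is concave in $t$ and vanishes at $0$. For $m\ge d-1$, its value at $t=u$ is at least

$$u-e^{-2\varepsilon m}+\varepsilon^2\ge u-d^{-2}+\varepsilon^2\ge u,$$

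where we used $u(1-\rho)=2\varepsilon$ and $\gamma\ge2\varepsilon$. So (P2) holds.

In each case, Theorem 1(b) turns the plan into a traversal. ∎

Part (c) used only the minimum degree and $\nu>1$. For $d\ge3$, the plans do not otherwise depend on $p$.

## VIII. Examples

### A. Small samples

Suppose that $\langle k^3\rangle<\infty$, and let $v$ be the variance of the distribution $r$. Then $\beta(s)=\nu-vs+o(s)$. Both BFS and LLF have $\langle k^*\rangle=1+\nu-vt/2+o(t)$, where $t$ is the time parameter of their profile. But $t\sim f/\mu$ for BFS, while $t\sim\nu f/\mu$ for LLF.

So both start from the random walk value $1+\nu$, and when $v>0$ the bias of LLF falls $\nu$ times faster.

### B. The $2/\langle k\rangle$ law

Take negative binomial degrees, $g(x)=(1+\mu(1-x)/\alpha)^{-\alpha}$. The case $\alpha=1$ is geometric, and the limit $\alpha\to\infty$ is Poisson. The mean $\mu$ includes the isolated nodes. Here

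$$F(t)=\frac{\alpha t+\mu t^2/2}{\alpha+1},\qquad\text{so}\qquad F(2/\mu)=2/\mu,\quad K(2/\mu)=\mu .$$

For $\mu>2$, direct integration shows that $2/\mu<t_*$ exactly when

$$\mu>\frac{\alpha^2\bigl((1+2/\alpha)^{\alpha+3}-1\bigr)}{2(\alpha+1)(\alpha+3)} .$$

The right side is $5$ for geometric degrees and $(e^2-1)/2$ for Poisson degrees. Under these conditions, *the smallest coverage at which any traversal observes the true average degree is exactly $2/\mu$, and LLF attains it.*

For geometric degrees, the BFS formula gives $\langle k^*\rangle=\mu(2-f)+1-f$. Table III compares the two techniques at the average degree measured for Facebook in [1].

| Coverage $f$ | $\to0$ | 0.5% | 1.5% | $2/94\approx2.13\%$ |
|---|---|---|---|---|
| BFS | 189.0 | 188.5 | 187.6 | 187.0 |
| LLF (optimal) | 189.0 | 139.9 | 105.2 | 94.0 |

*Table III. Observed average degree for geometric degrees with $\mu=94$, computed from the formulas.*

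The order $1/\mu$ also suffices for other shapes, including power laws. Let the degrees be Poisson with random mean $\mu X$, where $X>0$ is nonconstant and $\mathbb EX=1$. Put $L(y)=\mathbb Ee^{-yX}$ and $H(y)=\int_0^y(-L'/L'')$. Then $F(y/\mu)=H(y)/\mu$.

Fix $y$ and let $\mu\to\infty$. Eventually $y/\mu<t_*$, and $K(H(y)/\mu)/\mu\to y/H(y)$. Since $-L'/L''\to1/\operatorname{ess\,inf}X>1$, some $y$ has $H(y)>y$. So LLF reaches the true average at coverage $O(1/\mu)$.

### C. Practical recommendations

LLF needs only one counter per frontier node, and in $RG(p_k)$ it reduces the bias of the average degree far faster than BFS. Its output still needs care. The correct average at $2/\mu$ comes from early high degrees cancelling later low ones, and a longer crawl undershoots.

For other statistics, the sample should be reweighted using (7), as [1], [2] do for BFS. The LLF sample is also almost a tree, so it is a poor choice for studying topology.

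## IX. Conclusion and Future Directions

The common bias of the classic traversals is one point of a much larger set, which Theorem 1 describes exactly. Scheduling alone can remove the bias of the average degree at small coverage. It cannot lower the inclusion probability of the largest hubs below $1/\nu$. For large minimum degree, it can make the whole distribution exact at about half coverage and no sooner.

We have not determined whether LLF remains optimal beyond $f_*$, or found a closed form for the least unbiased coverage of a given $p$. All our results concern $RG(p_k)$. The effect of clustering and degree correlations, which also change the counts, remains to be studied.

## References

[1] M. Kurant, A. Markopoulou, and P. Thiran, "On the bias of BFS," arXiv:1004.1729, 2010.

[2] M. Kurant, A. Markopoulou, and P. Thiran, "Towards unbiased BFS sampling," arXiv:1102.4599, 2011.

[3] K. J. Gile, "Improved inference for respondent-driven sampling data with application to HIV prevalence estimation," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

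[4] J. H. Kim, "Poisson cloning model for random graphs," in *Proc. ICM*, 2006.

[5] D. Achlioptas, A. Clauset, D. Kempe, and C. Moore, "On the bias of traceroute sampling," in *Proc. STOC*, 2005.

[6] A. S. Maiya and T. Y. Berger-Wolf, "Benefits of bias: Towards better characterization of network sampling," in *Proc. KDD*, 2011.

[7] K. Avrachenkov, P. Basu, G. Neglia, B. Ribeiro, and D. Towsley, "Online myopic network covering," technical report, 2012.

[8] A. Frieze and B. Jackson, "Large holes in sparse random graphs," *Combinatorica*, vol. 7, 1987.

[9] N. Enriquez, G. Faraud, L. Ménard, and N. Noiry, "Long induced paths in a configuration model," arXiv:2106.11130, 2021.

[10] F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi, and T. Sarlós, "On sampling nodes in a network," in *Proc. WWW*, 2016.

[11] L. A. Goodman, "On the estimation of the number of classes in a population," *Ann. Math. Statist.*, vol. 20, 1949.

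[12] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, vol. 43, 1956.

[13] B. Bollobás and O. Riordan, "An old approach to the giant component problem," *J. Combin. Theory Ser. B*, vol. 113, 2015.

[14] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.
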